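\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\Test}{\textnormal{\textsc{Test}}}

\title{Strongly Polynomial Planning with Arbitrary Stochastic Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an MDP with stochastic action sets (SAS-MDP), the agent must choose from a random subset of its actions at each visit to a state. Boutilier et al.\ showed that policy iteration solves such a process in strongly polynomial time if the discount factor is fixed and actions are available independently with constant probabilities. We remove both assumptions. We give a deterministic algorithm that computes an optimal policy with a number of operations polynomial in the numbers of states and base actions alone, for every discount factor and arbitrarily correlated availability. It accesses the availability distribution only by asking for the probability that some action in a given set is available, and any algorithm that computes optimal values can answer this question. We also show that policy iteration needs $O(\frac{nm}{1-\gamma}\log\frac{2}{1-\gamma})$ iterations for $n$ states, $m$ base actions, discount factor $\gamma$ and any availability distribution.
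\end{abstract}

\section{Introduction}

An ad server or recommender system that returns to a familiar state rarely finds the same options as before. Boutilier et al.~\cite{sas} introduced \emph{MDPs with stochastic action sets (SAS-MDPs)} to model this. They proved that it is optimal to rank the actions at each state and take the first one available. Their sharpest guarantee for finding these rankings concerns policy iteration (PI). With $n$ states, $m$ base actions and effective horizon $H=1/(1-\gamma)$, PI converges in
\begin{equation}\label{eq:old}
O\big(nm^2H\log(mH)\log(e/q)\big)
\end{equation}
iterations. Here $q$ is the smallest positive probability with which the optimal policy and another policy select a given pair of actions at a state.

This bound grows without limit as the horizon lengthens or as some availability pattern becomes rare. Their linear programming (LP) method copes with long horizons, but its number of operations depends on the bit length of the data. It is natural to ask whether the effort of exact planning must depend on any of these numbers.

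We show that it need not. In this work, we: (a) give a \emph{strongly polynomial} algorithm for SAS-MDPs with any discount factor and any availability distribution (Theorem~\ref{thm:main}, our main result); (b) deduce exactly which families of distributions allow optimal values to be computed in polynomial time (Corollary~\ref{cor:inference}); and (c) improve (\ref{eq:old}) to $O(nmH\log 2H)$ for PI itself (Theorem~\ref{thm:pi}).

The main obstacle is that each state has $m!$ rankings, whose convex hull generally has no small linear description. Our approach rests on the fact that the loss of a policy is determined, up to a polynomial factor, by how often it misorders each pair of actions. The weights of the pairs depend on the unknown optimal Q-values, and we learn a model of the loss from counterexamples. A counterexample is a policy on which the current model is wrong by a large factor, so it can be found by approximate optimization. A balancing procedure makes this approximate problem well conditioned for every discount factor. These steps compare the optimal value with a given threshold, and parametric search then yields an optimal policy.

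All results are proved in full. The longer proofs appear in the appendix.

\section{MDPs with Correlated Action Sets}

We begin with the model and the form of access that our algorithms have to it.

\subsection{The Model}

A SAS-MDP has a set $S$ of $n$ states, a set $B$ of $m$ base actions, rewards $r(s,k)$, transition probabilities $p^k_{s,t}$, and a discount factor $0\le\gamma<1$. We assume $n,m\ge2$, since the other cases are trivial. At each visit to $s$, a nonempty set $A\subseteq B$ is drawn afresh from a distribution $P_s$. The agent sees $A$ and takes an action in it.

A \emph{decision list (DL)} is an ordering $\sigma$ of $B$, and $\sigma(A)$ is its first element that lies in $A$. By a \emph{policy} we mean a map $\mu$ from states to DLs. The \emph{compressed MDP} of \cite{sas} has states $S$ and uses DLs as its actions, with rewards and transitions averaged over $A$. We write $P^\mu$ and $V^\mu$ for the transition matrix and value function of $\mu$ in this MDP. It is shown in \cite[Section 3]{sas} that the optimal value function satisfies
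\[
V^*(s)=\E_{A\sim P_s}\max_{k\in A}Q^*(s,k),\qquad Q^*(s,k)=r(s,k)+\gamma\sum_tp^k_{s,t}V^*(t),
\]
and that it is attained by sorting the actions by $Q^*$.

We place no restriction on $P_s$. It is given by an oracle for
\[
f_s(Y)=P_s(A\cap Y\ne\emptyset),\qquad Y\subseteq B .
\]
If $Y$ is the set of predecessors of $k$ in $\sigma$, then $P_s(\sigma(A)=k)=f_s(Y\cup\{k\})-f_s(Y)$. So having this oracle is the same as being able to evaluate a DL.

An \emph{operation} is an arithmetic operation ($+,-,\times,/$), a comparison, or an oracle call. An algorithm is \emph{strongly polynomial} if it uses $\poly(n,m)$ operations and if, when all inputs and oracle answers are rationals of at most $b$ bits, every number it computes has $\poly(n,m,b)$ bits.

\subsection{Example}

A variant of the two-state example in \cite{sas} shows that correlations matter. Let $\gamma>0$. At $s_1$ the agent earns $2/3$ and may stay or move to $s_2$. Every action at $s_2$ leads back to $s_1$. These actions are a no-op with reward $0$ and two ads with reward $1$, each available with probability $1/2$. If the ads are independent, a visit to $s_2$ earns $3/4$ on average, and the agent should move. If they share a budget and always appear together, the visit earns $1/2$, and the agent should stay.

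The parameter $q$ can be small even without correlation. Suppose a state has a no-op and $m-1$ better ads, available independently with probability $1/2$. A policy that swaps the two worst ads departs from the optimal policy with probability $2^{-(m-1)}$. Then (\ref{eq:old}) is at least cubic in $m$, whereas our bound for PI is linear.

\subsection{Related Work}

The closest work is \cite{sas}. Later papers on SAS-MDPs treat reinforcement learning \cite{chandak} and robustness to misestimated availability \cite{farhi}. Pla et al.~\cite{pla} give a polynomial-time LP method for the related problem of one-step transition look-ahead.

A second strand concerns ordinary MDPs, the special case $A=B$. Ye~\cite{ye05} solves them with $\poly(n,m,\log H)$ operations. PI is strongly polynomial for a fixed discount \cite{ye11,hmz}, and Scherrer~\cite{scherrer} bounds its iterations by $O(nmH\log 2H)$. Graur et al.~\cite{gst} obtain faster exact algorithms from approximate solvers. Post and Ye~\cite{postye} give a bound free of $H$ for deterministic transitions. No such polynomial bound holds for PI \cite{zylower}, or for path-following interior point methods applied directly to stochastic MDPs \cite{kaul}.

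A third strand concerns robust MDPs, where nature also chooses among exponentially many distributions. Asadi et al.~\cite{asadi} and Zhong and Ye~\cite{zyrobust} prove strongly polynomial bounds for several explicitly described uncertainty sets, at a fixed discount. Our main theorem allows both an arbitrary discount and action polytopes that are known only through an oracle.

We borrow several ideas. The PI analysis combines the contraction argument of \cite{ye11,hmz,scherrer} with a count of numerical scales, as in \cite{radzik,asadi}. Our notion of balance is related to max-balanced and cut-balanced digraphs \cite{schneider,ene}. Alternating approximate solution with reweighting is familiar from LP, for example from Chubanov's method \cite{chubanov}. Our counterexample argument is patterned on learning disjunctions in an infinite attribute space \cite{blum}. The last step is Megiddo's parametric search \cite{megiddo}, with polynomial comparisons as in Toledo~\cite{toledo}.

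\section{The Structure of the Compressed MDP}

We now recast planning as optimization over circulations, and express the loss of a policy through pairs of actions.

\subsection{Tables and Circulations}

A \emph{choice} is a pair $a=(s,\sigma)$ of a state and a DL. Let $\calA_s$ be the set of choices at $s$, and let $\calA=\bigcup_s\calA_s$. A \emph{table} is a function $c:S\times B\to\reals$. We extend it to choices by $c(s,\sigma)=\E_{A\sim P_s}c(s,\sigma(A))$. A table is \emph{positive} if $c(a)>0$ for every choice $a$, although some of its entries may be negative.

Sorting the entries $c(s,\cdot)$ maximizes a table over $\calA_s$. Ratios are not much harder.

\begin{lemma}\label{lem:local}
For a table $g$ and a positive table $c$, we can maximize $g(a)/c(a)$ over $\calA_s$ with $\poly(m)$ operations.
\end{lemma}
\begin{proof}
Let $\theta^*$ be the maximum. The maximum of $g-\theta^*c$ over $\calA_s$ is zero, so any DL that sorts $g(s,k)-\theta^*c(s,k)$ in nonincreasing order attains $\theta^*$. The crossing points of the $m$ lines $\theta\mapsto g(s,k)-\theta c(s,k)$ cut $\reals$ into $O(m^2)$ open intervals. Sort at one point of each interval. That order remains valid on the closure of the interval, so one of these DLs is optimal.
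\end{proof}

We replace discounting by restarts at a uniformly random state. Put $\bar p^k_{s,t}=\gamma p^k_{s,t}+(1-\gamma)/n$. For $a=(s,\sigma)$, let $\bar p_{a,t}=\E\,\bar p^{\sigma(A)}_{s,t}>0$, and let $\partial a=\bar p_a-\ind_s\in\reals^S$ be its net flow, where $\ind_s$ is a unit vector. We extend tables and $\partial$ linearly to formal sums $x=\sum_ax_aa$. A \emph{circulation} is a nonzero $x\ge0$ with $\partial x=0$. Since $\bar p>0$, a circulation has positive weight at every state.

Under $\bar p$, a policy $\mu$ has a unique stationary distribution $y^\mu$. It satisfies
\begin{equation}\label{eq:stat}
(y^\mu)^\top(I-\gamma P^\mu)=\tfrac{1-\gamma}{n}\ind^\top,\qquad y^\mu_s\ge\tfrac{1-\gamma}{n}.
\end{equation}
We identify $\mu$ with the circulation that puts weight $y^\mu_s$ on $(s,\mu(s))$, so $c(\mu)=\sum_sy^\mu_s\,c(s,\mu(s))$. By (\ref{eq:stat}), $r(\mu)=\frac{1-\gamma}{n}\sum_sV^\mu(s)$. Hence $\mu$ is optimal exactly when $r(\mu)$ equals $J^*=\frac{1-\gamma}{n}\sum_sV^*(s)$.

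One improvement step turns a circulation into a policy.

\begin{lemma}\label{lem:round}
Given a circulation $x$ and a table $\psi$ with $\psi(x)=0$, we can find a policy $\mu$ with $\psi(\mu)\ge0$ by solving one $n\times n$ linear system and sorting.
\end{lemma}
\begin{proof}
The matrix with rows $\sum_{a\in\calA_s}x_a\partial a$ is the generator of an irreducible chain, so it has rank $n-1$. Its rows add up to zero, so its range consists of all vectors with coordinate sum zero. We can therefore solve for $h\in\reals^S$ with $\sum_{a\in\calA_s}x_a(\psi(a)+h\cdot\partial a)=0$ for every $s$. Let $\mu$ maximize the table $\psi(a)+h\cdot\partial a$ at each state. Each maximum is nonnegative. Weighting by $y^\mu$ and using $\partial\mu=0$ gives $\psi(\mu)\ge0$.
\end{proof}

\subsection{Misordered Pairs}

The \emph{regret} of a choice is $\reg(s,\sigma)=\E[\max_{j\in A}Q^*(s,j)-Q^*(s,\sigma(A))]$. The Bellman equations give
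\begin{equation}\label{eq:regret}
\big[(I-\gamma P^\mu)(V^*-V^\mu)\big]_s=\reg(s,\mu(s)).
\end{equation}
For each triple $e=(s,j,k)$ with $j\neq k$, define
\[
\Delta_e=\max\{0,Q^*(s,j)-Q^*(s,k)\},\qquad W_e(\mu)=y^\mu_s\,P_s\big(j\in A,\ \mu(s)(A)=k\big).
\]
The gap $\Delta_e$ is unknown, but $W_e(\mu)$ can be computed. Indeed, if $Y$ is the set of predecessors of $k$ in $\mu(s)$, the probability above is
\[
f_s(Y\cup\{k\})-f_s(Y)-f_s(Y\cup\{j,k\})+f_s(Y\cup\{j\}).
\]
Given a threshold $\tau$, we add one more \emph{index} $e=0$, with $\Delta_0=\tau-J^*$ and $W_0(\mu)=1$. There are at most $D=nm^2$ indices in all.

\begin{lemma}\label{lem:pairs}
If $\tau\ge J^*$, every policy satisfies $\max_e\Delta_eW_e(\mu)\le\tau-r(\mu)\le\sum_e\Delta_eW_e(\mu)$.
\end{lemma}
\begin{proof}
By (\ref{eq:stat}) and (\ref{eq:regret}), $\tau-r(\mu)=\Delta_0+\sum_sy^\mu_s\,\reg(s,\mu(s))$. For each $A$, the quantity inside the expectation defining $\reg(s,\sigma)$ is the largest of the nonnegative numbers $\Delta_{s,j,k}\ind[j\in A,\sigma(A)=k]$. It is thus at least each of them and at most their sum.
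\end{proof}

We would like to use these sums as objectives, but the probabilities in $W_e$ need not come from a table, so we cannot optimize them by sorting. We use sets of actions instead. For $Y\subseteq B$, let $\ell_{s,Y}$ be the table that vanishes off state $s$ and has entries $\ell_{s,Y}(s,k)=f_s(Y)-\ind[k\in Y]$. Then
\[
\ell_{s,Y}(s,\sigma)=P_s\big(A\cap Y\neq\emptyset,\ \sigma(A)\notin Y\big)\ge0 .
\]
This event is the union of the events $\{j\in A,\sigma(A)=k\}$ over $j\in Y$ and $k\notin Y$. Therefore
\begin{equation}\label{eq:union}
\max_{j\in Y,\,k\notin Y}W_{s,j,k}(\mu)\ \le\ \ell_{s,Y}(\mu)\ \le\sum_{j\in Y,\,k\notin Y}W_{s,j,k}(\mu),
\end{equation}
where an empty maximum is zero.

\subsection{The Size of Explicit Formulations}

One might hope to write the compressed MDP as a small explicit MDP or LP and call a general solver. Let $X_s\subseteq\reals^B$ be the convex hull of the vectors $(P_s(\sigma(A)=k))_{k\in B}$ over all DLs. The transcendence argument of Fiorini et al.~\cite{fiorini} shows that $X_s$ generally has no small description.

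\begin{obs}
For almost every $P_s$, if $X_s$ is a coordinate projection of a polyhedron with at most $N$ variables and $N$ inequalities, then $N(N+1)\ge2^m-2$.
\end{obs}
\begin{proof}
We have $f_s(Y)=\max_{x\in X_s}\sum_{k\in Y}x_k$. So every $f_s(Y)$ lies in the field generated by the at most $N(N+1)$ coefficients of the polyhedron. By inclusion--exclusion, so does every $P_s(A)$. For almost every distribution on nonempty sets, $2^m-2$ of these probabilities are algebraically independent.
\end{proof}

Nor is the natural LP an optimization over one fixed submodular polytope with side constraints. Its constraints $\sum_{k\in Y}x_{s,k}\le f_s(Y)\,y_s$ scale each $X_s$ by its own variable $y_s$. The exponentially many numbers $f_s(Y)$ thus appear in the constraint matrix, whose bit length enters the running time of the Frank--Tardos method \cite{franktardos}.

\section{Policy Iteration in the Compressed MDP}

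Pairs of actions already suffice to remove $q$ from (\ref{eq:old}). PI starts from any policy $\mu_0$. It obtains $\mu_{i+1}$ by sorting the values $Q^{\mu_i}(s,k)=r(s,k)+\gamma\sum_tp^k_{s,t}V^{\mu_i}(t)$ at each state, with ties broken arbitrarily.

\begin{theorem}\label{thm:pi}
Let $L=\lceil H\ln 2H\rceil$. For any availability distributions, PI reaches an optimal policy within $1+n(m-1)(L+1)$ iterations.
\end{theorem}
\begin{proof}
Let $\veps_i=\|V^*-V^{\mu_i}\|_\infty$. As in any finite MDP, $\veps_{i+1}\le\gamma\veps_i$ (see \cite[Lemma 2]{scherrer}). Suppose $i\ge1$ and $\veps_i>0$. By (\ref{eq:regret}), some state $s$ has regret at least $\veps_i/H$. So for some set $A$ and some $j\in A$, the action $k=\mu_i(s)(A)$ satisfies
\[
\delta_i:=Q^*(s,j)-Q^*(s,k)\ge\veps_i/H>0 .
\]
As $k$ precedes $j$, we have $Q^{\mu_{i-1}}(s,k)\ge Q^{\mu_{i-1}}(s,j)$. Together with $0\le Q^*-Q^{\mu_{i-1}}\le\veps_{i-1}$, this gives $\delta_i\le\veps_{i-1}$. If $\mu_{i+L+1}$ is still suboptimal, then
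\[
\delta_{i+L+1}\le\veps_{i+L}\le\gamma^LH\delta_i<\delta_i/2 .
\]
If the theorem fails, take $i=1+l(L+1)$ for $l=0,\dots,n(m-1)$. For each such $i$, join the corresponding vertices $(s,j)$ and $(s,k)$ of $S\times B$ by an edge of length $\delta_i$. Some state receives $m$ edges, so there is a cycle. Lengths are differences of $Q^*$, so the longest edge of the cycle is at most the sum of the others. This is impossible when each length is less than half the previous one.
\end{proof}

This has the same order as Scherrer's bound for the base MDP. PI can take exponentially many iterations when $\gamma$ is close to $1$ \cite{zylower}, so removing $H$ requires a different algorithm.

\section{Approximate Planning in the Compressed MDP}

Our algorithm repeatedly needs a policy that nearly maximizes a ratio $g(\mu)/c(\mu)$, where $c$ is positive. The difficulty is that a choice may be cheap and yet force large costs later. We first charge such costs to the choices that cause them.

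\subsection{Balanced Costs}

Let $c$ be any positive function on $\calA$. For states $s\neq t$ and sets $\emptyset\ne R\subsetneq S$, define
\[
\omega_{st}=\min_{a\in\calA_s}\frac{c(a)}{\bar p_{a,t}},\qquad
\rho(R)=\min_{s\in R,\,t\notin R}\omega_{st},\qquad
\lambda_{st}=\max_{R:\ t\in R,\ s\notin R}\rho(R).
\]
Thus $\omega_{st}$ is the least cost per unit of flow on the arc from $s$ to $t$, and $\lambda_{st}$ measures the cost of getting back. Equivalently, $\lambda_{st}$ is the minimum, over paths from $t$ to $s$, of the largest $\omega$ on the path. For a table $c$, we can therefore compute $\omega$ by Lemma~\ref{lem:local} and $\lambda$ by comparisons. We write $\lambda_{st}[c]$ to show the dependence on $c$.

We call $c$ \emph{$\alpha$-balanced} if $\lambda_{st}\le\alpha\,\omega_{st}$ for all $s\ne t$. To balance a positive table $c$, set $\eta=1/(2n^3)$ and $c_0=c$, and compute the tables
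\begin{equation}\label{eq:balance}
c_{i+1}(s,k)=c(s,k)+\eta\sum_{t\ne s}\bar p^k_{s,t}\,\lambda_{st}[c_i].
\end{equation}

\begin{lemma}\label{lem:balance}
The table $\hat c=c_{n^2}$ is $2n^{n^2+3}$-balanced, and $c(\mu)\le\hat c(\mu)\le2c(\mu)$ for every policy $\mu$.
\end{lemma}

The proof is in Appendix~\ref{app:balance}. Its main point is that the charges depend on one another acyclically, so $n^2$ steps suffice whatever their magnitudes.

\subsection{The Complexity of Approximate Planning}

With balanced costs, the circulations of unit cost have coordinates that are bounded in terms of $n$ and $\alpha$ alone. We can then round to $\poly(n,\log\alpha)$ bits, plus the desired accuracy, and apply the ellipsoid method. Appendix~\ref{app:ratio} proves the following.

\begin{theorem}\label{thm:ratio}
Let $\alpha$ and $N$ be positive integers, $c$ an $\alpha$-balanced positive table, and $g$ any table. Let $\varphi_{\max}$ and $\varphi_{\min}$ be the extreme values of $\varphi(\mu)=g(\mu)/c(\mu)$ over policies. With $\poly(n,m,\log\alpha,\log N)$ operations we can find a policy $\mu$ such that
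\[
\varphi(\mu)\ge\varphi_{\max}-(\varphi_{\max}-\varphi_{\min})/N .
\]
\end{theorem}

\section{Exact Planning in the Compressed MDP}

We first decide whether a given number $\tau$ exceeds $J^*$, and then use this test to find an optimal policy.

\subsection{A Threshold Test}

Let $g$ be the table $\tau-r$, so that $g(\mu)=\tau-r(\mu)$. The procedure $\Test(\tau)$ tries to build a nonnegative model $c$ of $g$. The model is the sum of a collection of \emph{terms}, initially empty. Each term has an index $e$ and a weight $\theta>0$. A term with index $0$ is the constant table $\theta$. A term with index $(s,j,k)$ also carries a set $Y\ni j$, and is the table $\theta\,\ell_{s,Y}$. Every term is nonnegative on every choice.

Let $\Lambda=2m^3D^3$. A policy $\mu$ is a \emph{counterexample} if it meets one of the following conditions. We \emph{process} it by the first rule that applies.
\begin{itemize}
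\item \emph{Rejection.} If $g(\mu)\le0$, reject.
\item \emph{Insertion.} Suppose $g(\mu)\ge2c(\mu)$. Reject if $D$ insertions have already been made. Otherwise, for every index $e$ with $W_e(\mu)>0$, add a term with index $e$ and weight $g(\mu)/W_e(\mu)$. If $e=(s,j,k)$, its set is $Y=\{j\}$.
\item \emph{Correction.} If $c(\mu)>\Lambda g(\mu)$, take a term whose value at $\mu$ exceeds $2m^3Dg(\mu)$. If it is constant, delete it. If it is $\theta\ell_{s,Y}$, take $j'\in Y$ and $k'\notin Y$ with $\theta W_{s,j',k'}(\mu)>2mDg(\mu)$, and add $k'$ to $Y$.
\end{itemize}
The term required by a correction exists because at most $D^2$ terms are ever created. The pair $j',k'$ exists by (\ref{eq:union}).

$\Test(\tau)$ repeats the following round until it accepts or rejects.
\begin{enumerate}
\item Let $\mu_c$ minimize $c$ over $\calA_s$ at each state $s$, and put $c_{\min}=\frac{1-\gamma}{n}\sum_sc(s,\mu_c(s))$. If $c_{\min}=0$, then $c(\mu_c)=0$ and $\mu_c$ is a counterexample. In that case, process it and end the round.
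\item Apply Lemma~\ref{lem:balance} to the positive table $c+c_{\min}$, obtaining $\hat c$.
\item Apply Theorem~\ref{thm:ratio} with $N=32\Lambda$ to $g/\hat c$ and to $-g/\hat c$, obtaining $\mu_+$ and $\mu_-$.
\item If one of $\mu_+,\mu_-$ is a counterexample, process that one. Otherwise accept and output $\mu_c$.
\end{enumerate}

\begin{lemma}\label{lem:test}
$\Test(\tau)$ stops within $D+mD^2+1$ rounds, and accepts if and only if $\tau>J^*$. On acceptance, every policy $\mu$ satisfies
\begin{equation}\label{eq:model}
0<c(\mu)/(8\Lambda)\le\tau-r(\mu)\le12\,c(\mu).
\end{equation}
\end{lemma}
\begin{proof}
There are at most $D$ insertions, and each term is corrected at most $m$ times. This bounds the number of rounds.

Suppose the test accepts. By (\ref{eq:stat}), $0<c_{\min}\le c(\mu)$ for every $\mu$, so $c(\mu)\le\hat c(\mu)\le4c(\mu)$. Let $\varphi=g/\hat c$ and $\Gamma=\varphi_{\max}-\varphi_{\min}$. Since $\mu_\pm$ are not counterexamples, $\varphi(\mu_+)<2$ and $\varphi(\mu_-)\ge1/(4\Lambda)$. Thus $\Gamma\le2+2\Gamma/N$, which gives $\Gamma\le4$. It follows that $\varphi_{\max}\le3$ and $\varphi_{\min}\ge1/(4\Lambda)-4/N=1/(8\Lambda)$. This proves (\ref{eq:model}), and hence $\tau>J^*$.

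Conversely, suppose $\tau>J^*$. Then $g(\mu)>0$ for all $\mu$, so we need only show that at most $D$ insertions are requested. Call a term with index $e$ and weight $\theta$ \emph{faithful} if $\Delta_e\le\theta\le2D\Delta_e$. In particular $\Delta_e>0$ for such a term. We claim that a faithful term is never deleted, and that its value at every policy $\mu$ always remains at least $\Delta_eW_e(\mu)$.

For $e=0$, deletion would require $\theta>2m^3Dg(\mu)\ge2D\Delta_0$, which is false. Now let $e=(s,j,k)$. When a correction at $\mu$ adds $k'$ to $Y$ because of $j'\in Y$, Lemma~\ref{lem:pairs} gives
\[
Q^*(s,j')-Q^*(s,k')\le\frac{g(\mu)}{W_{s,j',k'}(\mu)}<\frac{\theta}{2mD}\le\frac{\Delta_e}{m}.
\]
By induction, every $k'\in Y$ has $Q^*(s,j)-Q^*(s,k')\le(|Y|-1)\Delta_e/m<\Delta_e$. So $k$ never enters $Y$, and the claim follows from (\ref{eq:union}).

Call an index \emph{covered} if it has a faithful term. Suppose an insertion is requested at $\mu$. By the claim, the covered indices contribute at most $c(\mu)\le g(\mu)/2$ to $\sum_e\Delta_eW_e(\mu)$. The whole sum is at least $g(\mu)$ by Lemma~\ref{lem:pairs}. Hence some uncovered index satisfies
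\[
g(\mu)/(2D)\le\Delta_eW_e(\mu)\le g(\mu),
\]
and its new term is faithful. Every request therefore finds an uncovered index, and every insertion covers one for good. So there are at most $D$ requests.
\end{proof}

\subsection{The Complexity of Exact Planning}

Bisection on $\tau$ would bring back the bit length of the data. We instead run the test symbolically, at a threshold just above the unknown $J^*$. This requires control of the expressions that arise (see Appendix~\ref{app:size}).

\begin{lemma}\label{lem:size}
Fix the outcomes of the comparisons in any run of $\Test$, and regard each number computed as a rational function of $\tau$, in lowest terms with monic denominator. These functions have degree $\poly(n,m)$. For rational data, their coefficients have $\poly(n,m,b)$ bits. The bounds are uniform over all runs.
\end{lemma}

We also use standard facts about real roots \cite[Chapters 8 and 10]{bpr}. For univariate polynomials of degree at most $d$, each of the following takes $\poly(d)$ arithmetic operations and comparisons on the coefficients: computing a greatest common divisor; listing the real roots of a nonzero polynomial in increasing order, by their Thom encodings; and finding the sign of another polynomial at each of these roots. For rational coefficients, the intermediate numbers have polynomial length.

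\begin{theorem}\label{thm:main}
There is a deterministic, strongly polynomial algorithm that computes an optimal DL policy and $V^*$ for any SAS-MDP, given the base MDP and oracles for the functions $f_s$. Its number of operations is bounded by a polynomial in $n$ and $m$ that does not depend on the discount factor, rewards, transition probabilities or availability distributions.
\end{theorem}
\begin{proof}
First, we can run $\Test(\zeta)$ when $\zeta$ is a real root of a given polynomial. We store each number as a rational function of $\tau$ in lowest terms, and settle each comparison by finding signs at $\zeta$. By Lemmas~\ref{lem:test} and~\ref{lem:size}, this decides whether $\zeta>J^*$ with a number of operations polynomial in $n$, $m$ and the degree.

Now run $\Test$ with an indeterminate $\tau$, and settle each comparison as it would be settled for all $\tau$ slightly above $J^*$. This requires the sign, just to the right of $J^*$, of a nonzero polynomial $F$ (a numerator or a denominator). Run $\Test$ at every real root of $F$. The rejected roots are exactly those that are at most $J^*$. If there are none, the desired sign is that of $F$ at $-\infty$. Otherwise it is the sign of the first nonvanishing derivative of $F$ at the largest rejected root.

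Each finite prefix of this symbolic run agrees with the actual run for all $\tau$ in some interval $(J^*,J^*+\veps)$. So the symbolic run obeys Lemma~\ref{lem:size} and accepts after $\poly(n,m)$ steps. Each step starts polynomially many runs at roots, and those start no further runs. Hence the whole computation uses $\poly(n,m)$ operations, on numbers of polynomial length.

Let $c_\tau$ be the final model and $\hat\mu$ the output. For all $\tau$ slightly above $J^*$, the policy $\hat\mu$ minimizes $c_\tau$ at every state and (\ref{eq:model}) holds. Let $\mu^*$ be optimal and let $\tau\downarrow J^*$. Then $c_\tau(\mu^*)\le8\Lambda(\tau-J^*)\to0$. Since $y^{\mu^*}>0$, it follows that
\[
0\le c_\tau(s,\hat\mu(s))\le c_\tau(s,\mu^*(s))\to0\qquad\text{for every }s .
\]
Thus $\tau-r(\hat\mu)\le12c_\tau(\hat\mu)\to0$, and $\hat\mu$ is optimal. Evaluating it gives $V^*$.
\end{proof}

The oracle assumption is necessary in the following sense.

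\begin{cor}\label{cor:inference}
Consider any family of finitely encoded availability distributions with rational probabilities. The function $V^*$ can be computed in polynomial time for all rational SAS-MDPs over this family if and only if $f_s(Y)$ can be computed in polynomial time.
\end{cor}
\begin{proof}
Sufficiency is Theorem~\ref{thm:main}. For necessity, take $\gamma=0$ and $r(s,k)=\ind[k\in Y]$. Then $V^*(s)=f_s(Y)$.
\end{proof}

The tractable families include product distributions, their finite mixtures, empirical distributions, and Bayes nets of bounded treewidth. This addresses the question about graphical models raised in \cite{sas}. Some networks of unbounded treewidth qualify as well. Suppose independent causes $i$ are active with probabilities $u_i$, and an active cause independently enables action $k$ with probability $u_{ik}$, with one cause always enabling a default action. Then
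\[
1-f_s(Y)=\prod_i\Big(1-u_i+u_i\prod_{k\in Y}(1-u_{ik})\Big).
\]

\section{Concluding Remarks}

We have shown that SAS-MDPs can be solved in strongly polynomial time with no assumption on the discount factor or on the dependence among actions. For a fixed discount, PI achieves this with an iteration bound of the same order as in the base MDP.

The polynomial in Theorem~\ref{thm:main} has high degree, and we have not tried to reduce it. PI remains the method to use in practice. It would be valuable to find a direct algorithm that avoids the ellipsoid method and parametric search. Our results also require exact values of $f_s$. When $P_s$ can only be sampled, they solve the empirical model exactly but do not remove the sampling error.

\appendix

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

The quantities $\omega$, $\rho$ and $\lambda$ are continuous, nondecreasing and positively homogeneous functions of the cost. We use this throughout. Note also that $c_i\ge c$ for all $i$.

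\subsection{The Cost of a Policy}

Fix a policy $\mu$, and let $F_{st}=y^\mu_s\,\bar p_{(s,\mu(s)),t}$ be its flow on the arc from $s$ to $t$. Take $\omega,\rho,\lambda$ with respect to $c_i$. Then $F_{st}\,\omega_{st}\le y^\mu_s\,c_i(s,\mu(s))$ on every arc, so the flow leaving a set $R$ is at most $n\,c_i(\mu)/\rho(R)$. The flow entering $R$ is the same. Choosing $R$ to attain $\lambda_{st}$ gives $F_{st}\lambda_{st}\le n\,c_i(\mu)$. By (\ref{eq:balance}),
\[
c_{i+1}(\mu)=c(\mu)+\eta\sum_{s\ne t}F_{st}\lambda_{st}\le c(\mu)+c_i(\mu)/2 .
\]
By induction, $c_i(\mu)\le2c(\mu)$ for all $i$. Every choice has positive weight in some policy, so each sequence $c_i(a)$ is bounded.

\subsection{A Balanced Fixed Point}

For the analysis only, replace the sum in (\ref{eq:balance}) by a maximum. Define functions on $\calA$ by $\tilde c_0=c$ and
\[
\tilde c_{i+1}(a)=\max\Big\{c(a),\ \eta\max_{t\ne s}\bar p_{a,t}\,\lambda_{st}[\tilde c_i]\Big\},\qquad a\in\calA_s .
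\]
By induction, $\tilde c_i\le\tilde c_{i+1}$ and $\tilde c_i\le c_i$. So $\tilde c_i$ converges to a finite function $c^*$. Writing $\omega^*,\rho^*,\lambda^*$ for its associated quantities, we have
\begin{equation}\label{eq:fixed}
c^*(a)=\max\Big\{c(a),\ \eta\max_{t\ne s}\bar p_{a,t}\,\lambda^*_{st}\Big\},\qquad a\in\calA_s .
\end{equation}
In particular $\omega^*_{st}\ge\eta\lambda^*_{st}$. Moreover $c_i\le n^ic^*$ for all $i$. This holds for $i=0$, and if it holds for $i$, then (\ref{eq:balance}) and (\ref{eq:fixed}) give $c_{i+1}\le c^*+(n-1)n^ic^*\le n^{i+1}c^*$.

We show below that $\hat c\ge c^*$. This completes the proof, since then
\[
\lambda_{st}[\hat c]\le n^{n^2}\lambda^*_{st}\le\frac{n^{n^2}}{\eta}\,\omega^*_{st}\le2n^{n^2+3}\,\omega_{st}[\hat c].
\]

\subsection{Reaching the Fixed Point}

Let $R_{st}$ be the set of states reachable from $t$ along arcs with $\omega^*<\lambda^*_{st}$. It contains $t$. It lies inside any set attaining $\lambda^*_{st}$, so it omits $s$. By construction $\rho^*(R_{st})\ge\lambda^*_{st}$.

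Call a pair $(s,t)$ of distinct states \emph{active} if $c^*(a)=\eta\,\bar p_{a,t}\lambda^*_{st}$ for some $a\in\calA_s$. An active pair has $\omega^*_{st}\le\eta\lambda^*_{st}<\lambda^*_{st}$. Say that $(s,t)$ \emph{depends on} $(s',t')$ if $(s',t')$ is active and $s'\in R_{st}$.

This relation has no cycle. Suppose that each of $(s_1,t_1),\dots,(s_l,t_l)$ depends on the next, cyclically, and that $\lambda=\lambda^*_{s_1t_1}$ is the largest of their $\lambda^*$-values. No arc with $\omega^*<\lambda$ leaves $R=R_{s_1t_1}$. If $s_i\in R$, then $t_i\in R$, because $(s_i,t_i)$ is active and so $\omega^*_{s_it_i}<\lambda$. Since $\lambda^*_{s_it_i}\le\lambda$, it follows that $R_{s_it_i}\subseteq R$, and so $s_{i+1}\in R$. Starting from $s_2\in R$ and going round the cycle, we get $s_1\in R$, a contradiction.

Let the \emph{depth} of a pair be the number of steps in the longest dependency chain starting from it. All depths are less than $n^2$. We show by induction on depth that
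\[
\lambda_{st}[c_i]\ge\lambda^*_{st}\qquad\text{whenever } i\ge\mathrm{depth}(s,t).
\]
Let $s'\in R_{st}$ and $a\in\calA_{s'}$. If $c^*(a)=c(a)$, then $c_i(a)\ge c^*(a)$. Otherwise, by (\ref{eq:fixed}), $c^*(a)=\eta\,\bar p_{a,t'}\lambda^*_{s't'}$ for some $t'\ne s'$. Then $(s,t)$ depends on $(s',t')$, which has smaller depth, at most $i-1$. By the induction hypothesis,
\[
c_i(a)\ge\eta\,\bar p_{a,t'}\,\lambda_{s't'}[c_{i-1}]\ge c^*(a).
\]
So $c_i\ge c^*$ on all choices at states of $R_{st}$. Hence $\lambda_{st}[c_i]\ge\rho^*(R_{st})\ge\lambda^*_{st}$, as claimed.

Taking $i=n^2-1$ and comparing (\ref{eq:balance}) with (\ref{eq:fixed}) gives $\hat c\ge c^*$. \qed

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

\subsection{Games with Bounded Payoffs}

We use the central-cut ellipsoid method in the following form \cite[Theorem 3.2.1]{gls}. Suppose that each rational query point in $\reals^n$ is answered either by stopping the method or by a linear inequality, of encoding length at most $l$, that the point violates. Then within $\poly(n,l,\log(1/\veps))$ bit operations, either the method is stopped, or the points of the unit ball that satisfy all returned inequalities have volume at most $\veps$.

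\begin{lemma}\label{lem:game}
Let $M$ and $1/\delta$ be positive integers, and let $\chi_a\in[-M,M]^{n+1}$ for $a\in\calA$. Suppose that a subroutine, given a probability vector $v$, returns some $a$ maximizing $v\cdot\chi_a$, together with $\chi_a$. With $\poly(n,\log(M/\delta))$ operations and calls, we can find a distribution $z$ on $\calA$ that maximizes the least coordinate of $\sum_az_a\chi_a$ to within $\delta$. The entries of $\chi_a$ are used only in comparisons with rationals. These rationals, and all other numbers computed outside the subroutine, have $\poly(n,\log(M/\delta))$ bits.
\end{lemma}
\begin{proof}
By the minimax theorem, the optimum is $w=\min_v\max_av\cdot\chi_a$. Let $\delta'=\delta/4$. Whenever a vector $\chi_a$ is returned, round its entries by bisection to multiples of $\delta'$, with error at most $\delta'$. Call the result $\tilde\chi_a$.

For a multiple $\theta$ of $\delta'$, run the ellipsoid method on the probability simplex, viewed in $\reals^n$ by dropping a coordinate. Answer a query outside the simplex by a violated facet. At a query $v$ inside it, call the subroutine to get $a$. If $v\cdot\tilde\chi_a\le\theta$, stop and call $\theta$ \emph{high}. In this case $w\le\theta+\delta'$. Otherwise return the inequality $v'\cdot\tilde\chi_a\le\theta$ in the variable $v'$.

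If the part of the simplex satisfying the returned inequalities is certified to have less than a $(\delta'/4M)^n$ fraction of its volume, call $\theta$ \emph{low}. In this case no $v$ in the simplex has $v\cdot\tilde\chi_a\le\theta-\delta'$ for all returned $a$. Otherwise, shrinking the simplex towards $v$ by the factor $\delta'/4M$ would give a set satisfying all the inequalities. So the explicit game on the returned vectors $\tilde\chi_a$ has value at least $\theta-\delta'$. It has encoding length $\poly(n,\log(M/\delta))$, and we solve it by LP. The resulting $z$ achieves at least $\theta-2\delta'$ on the unrounded vectors.

Any $\theta<-M-\delta'$ is low, and any $\theta\ge M+\delta'$ is high. Bisection finds a low $\theta$ for which $\theta+\delta'$ is high. Its distribution $z$ achieves at least $\theta-2\delta'\ge w-4\delta'$.
\end{proof}

\subsection{A Reference Circulation}

Let $c$ be $\alpha$-balanced. Write $\hat a=a/c(a)$ for a choice scaled to unit cost. Let $a_{st}\in\calA_s$ attain $\omega_{st}$, and put $u_s=\sum_{t\ne s}\hat a_{st}$. Let $\kappa=(n^3\alpha)^n$.

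\begin{lemma}\label{lem:uniform}
Let $u'_s=u_s$ for all $s$, except that at one state $s$ we may have $u'_s=u_s+\hat a$ for some $a\in\calA_s$. The solutions of $\sum_s\pi_s\,\partial u'_s=0$ are the multiples of one positive vector $\pi$, and $\max_s\pi_s\le\kappa\min_s\pi_s$.
\end{lemma}
\begin{proof}
The vectors $\partial u'_s$ are the rows of the generator of a continuous-time chain. Its rate from $s$ to $t$ is a sum of at most $n$ numbers $\bar p_{a,t}/c(a)$, one of which comes from $a_{st}$. So this rate lies in $[1/\omega_{st},\,n/\omega_{st}]$. The chain is irreducible, which gives the first assertion.

Number the states so that $\pi_1\ge\dots\ge\pi_n$, and let $R=\{1,\dots,i\}$ with $i<n$. The stationary flow out of $R$ is at least $\pi_i/\rho(R)$. An arc from $s\notin R$ to $t\in R$ has $\omega_{st}\ge\lambda_{st}/\alpha\ge\rho(R)/\alpha$. So the flow into $R$ is at most $n^3\alpha\,\pi_{i+1}/\rho(R)$. The two flows are equal, and hence $\pi_i\le n^3\alpha\,\pi_{i+1}$.
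\end{proof}

Take $\pi$ for $u'=u$, scaled so that $\sum_s\pi_s=1/(n-1)$. Then $\pi_s\ge1/(n^2\kappa)$. Put $\beta_s=\pi_su_s$. The sum $x^0=\sum_s\beta_s$ is a circulation with $c(x^0)=1$.

\subsection{Bounded Coordinates}

Let $\Gamma=\varphi_{\max}-\varphi_{\min}$, and extend $\varphi=g/c$ to circulations. Applying Lemma~\ref{lem:round} to $\pm(g-\varphi(x)c)$ shows that every circulation $x$ has $\varphi_{\min}\le\varphi(x)\le\varphi_{\max}$. It also turns $x$ into a policy $\mu$ with $\varphi(\mu)\ge\varphi(x)$. So it suffices to find a good circulation.

By Lemma~\ref{lem:uniform}, the only linear relations among the vectors $\partial\beta_s$ have equal coefficients. Since $c(x^0)=1$, the $n$ vectors $(\partial\beta_s,c(\beta_s))$ form a basis of $\ind^\perp\times\reals$. So for each choice $a$ there is a unique $\xi_a\in\reals^S$ such that
\[
w_a=\hat a-\sum_s\xi_{a,s}\beta_s\qquad\text{satisfies}\qquad\partial w_a=0,\quad c(w_a)=0 .
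\]
Let $d_a=g(w_a)$ and $K=1+n^2\kappa^2$. We claim that
\begin{equation}\label{eq:bounded}
|\xi_{a,s}|\le K,\qquad|d_a|\le K\Gamma .
\end{equation}
Apply Lemma~\ref{lem:uniform} with $\hat a$ added, and scale so that this copy of $\hat a$ has coefficient one. We obtain a circulation $x^a=\hat a+\sum_s\nu_s\beta_s$ with $0<\nu_s\le\kappa/\pi_s\le n^2\kappa^2$. Thus $0<c(x^a)\le K$. By uniqueness, $w_a=x^a-c(x^a)x^0$. Hence $\xi_{a,s}=c(x^a)-\nu_s$ and $d_a=c(x^a)(\varphi(x^a)-\varphi(x^0))$, which proves (\ref{eq:bounded}).

The numbers $c(a)\xi_{a,s}$ and $c(a)d_a$ are linear functions of $(\partial a,c(a),g(a))$. They are therefore given by tables, which we obtain by inverting the basis. So Lemma~\ref{lem:local}, applied at each state, maximizes any affine function of $(\xi_a,d_a)$ over $\calA$. In particular, we can compute $G=\max_a|d_a|\le K\Gamma$.

\subsection{Reduction to a Game}

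For a distribution $z$ on $\calA$, let $\xi(z)$ and $d(z)$ be the averages of $\xi_a$ and $d_a$. Define
\[
\ex(z)=\max\{0,\ \max_s\xi_s(z)-1\},\qquad x(z)=x^0+\frac{1}{1+\ex(z)}\sum_az_aw_a .
\]
The coefficient of $\beta_s$ in $x(z)$ is $1-\xi_s(z)/(1+\ex(z))\ge0$. So $x(z)$ is a circulation of unit cost, and
\begin{equation}\label{eq:penalty}
\varphi(x(z))-\varphi(x^0)=\frac{d(z)}{1+\ex(z)}\ge d(z)-G\,\ex(z).
\end{equation}
Conversely, scale a policy attaining $\varphi_{\max}$ to unit cost. It then equals $\sum_az^*_a\hat a$ for a distribution $z^*$. It has the same net flow and cost as $x^0$, so $\xi(z^*)=\ind$. Therefore $\ex(z^*)=0$ and $d(z^*)=\varphi_{\max}-\varphi(x^0)$.

If $G=0$, then $x^0$ is optimal. Otherwise define $\chi_a\in[-K-2,K+2]^{n+1}$ by
\[
\chi_{a,0}=d_a/G,\qquad\chi_{a,s}=d_a/G+1-\xi_{a,s}\quad(s\in S).
\]
The least coordinate of $\sum_az_a\chi_a$ is $d(z)/G-\ex(z)$. Apply Lemma~\ref{lem:game} with $M=K+2$ and $\delta=1/(KN)$. By (\ref{eq:penalty}) and comparison with $z^*$, the resulting $z$ satisfies
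\[
\varphi(x(z))\ge\varphi_{\max}-G\delta\ge\varphi_{\max}-\Gamma/N .
\]
Since $\log K=O(n\log(n\alpha))$, the number of operations is as stated. \qed

\section{Proof of Lemma~\ref{lem:size}}\label{app:size}

Call a rational function of $\tau$ \emph{small} if it is a quotient of polynomials of degree $\poly(n,m)$ that, for rational data, have integer coefficients of $\poly(n,m,b)$ bits. Clearing denominators shows that the following constructions preserve smallness, with larger polynomial bounds: a quotient; a sum or product of polynomially many functions or polynomial-size matrices; and a determinant of polynomial order. So does solving a linear system, because the entries arising in Gaussian elimination are quotients of minors. Reducing to lowest terms preserves smallness as well, since a factor of an integer polynomial has coefficients of polynomial length \cite[Chapter 10]{bpr}. It thus suffices to show that every number in the run is obtained by nesting a constant number of these constructions.

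Fixing the comparisons fixes every DL and every set $Y$ in the run. It also fixes all numbers internal to Lemma~\ref{lem:game}, including the queries $v$ and the output $z$. These are constants with $\poly(n,m)$ bits.

For any policy $\mu$, the numbers $y^\mu$, $r(\mu)$ and $W_e(\mu)$ come directly from the input and oracle answers through one linear system. Each term has weight $(\tau-r(\mu))/W_e(\mu)$ for some $\mu$ and $e$. So the model $c$ is small, with a bound that is the same in every round. Only the terms and the insertion count pass from one round to the next.

Within a round, each $\lambda_{st}[c_i]$ equals $c_i(a)/\bar p_{a,t'}$ for a choice $a$ and a state $t'$ fixed by the comparisons. By (\ref{eq:balance}), the vectors $\lambda[c_i]$ therefore obey a recurrence
\[
\lambda[c_{i+1}]=U_i\,\lambda[c_i]+h_i .
\]
The entries of $U_i$ are zero or of the form $\eta\,\bar p_{a,t''}/\bar p_{a,t'}$. The entries of $h_i$ and $\lambda[c_0]$ have the form $(c(a)+c_{\min})/\bar p_{a,t'}$. Unrolling the $n^2$ steps gives sums of products of small matrices. So all the tables $c_i$, including $\hat c$, are small.

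In Appendix~\ref{app:ratio}, a constant number of further constructions gives $\pi$, the inverse basis, $G$, and the tables describing $\chi$. Each call to Lemma~\ref{lem:local} computes crossing points, test points and ratios from these tables and a constant vector $v$. No number computed in one such call enters the arithmetic of another. Finally, $x(z)$ and the computation in Lemma~\ref{lem:round} take a constant number of further constructions, as does processing a counterexample. \qed

\end{document}
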